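# Digit Serial Methods with Memory, with Applications to Division and Square Root

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a digit serial method (DSM) for division with radix $\beta$, first radix $\beta/2$, a reciprocal of relative error at most $\Sigma$, and rounding errors at most $\Omega$. Its known tail bound is $\Omega/(1-A)$, where $A=\beta\Sigma<1$. We ask how far this bound can be lowered when digit selection may use a linear combination of earlier proxies and digits. Feeding back one earlier rounding error gives $\Omega(1+A)+O(\Sigma)$ for $A\le1/3$. Also using the previous digit keeps the tails bounded whenever $\Sigma<2\beta/(1+\beta^2)$. For real operands, in the limit $\beta\to\infty$ with $A$ fixed, we prove that no linear rule improves on $\Omega(1+A)$ and that this value is optimal exactly when $A\le1/3$. In the same limit the optimal bound is asymptotic to $8\Omega/(\pi(2-A))$ as $A\to2$, and infinite for $A\ge2$. The upper bounds extend to square root if the second digit is shortened.

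## 1 Introduction

Let $V$ be a quotient or a square root, scaled to lie in $(0,1)$. A high-radix DSM obtains each digit of $V$ by rounding a scaled proxy for the current normalized error, or tail. The Proxy Theorem of Ferguson, Bingham, Erkök, Harrison and Leslie-Hurd [5] bounds these tails while allowing the relative error of the proxy to vary from step to step. In division, however, that error is the same at every step, and each rounding error is known once it has been made. Can digit selection profit from remembering it?

The main contribution of this paper is an answer for linear selection rules, which need no new product of two variable quantities. Such rules can nearly double the range of radices for which the tails are bounded. In the design example of [5], one extra addition per iteration raises the radix from $128$ to $256$ after start-up. The reciprocal table and the two-register on-the-fly accumulation are unchanged.

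The principal results are Theorems 4.1 and 4.2, which analyze explicit rules at finite radix, and Theorem 5.4, which bounds all linear rules for division in the high-radix limit. The lower bound is proved for actual runs with integer digits. It permits time-varying coefficients and unlimited memory.

Selection by rounding and on-the-fly accumulation are developed in [2, 3, 4]. Two of our ingredients are classical outside computer arithmetic. Using the previous digit is the momentum step of Chebyshev and heavy-ball iteration [6, 9]. Without rounding, the condition $\Sigma<2\beta/(1+\beta^2)$ is the known limit of such iterations, equivalent to Tannenbaum's gain margin [10, 11]. Feeding back rounding errors is noise shaping [1, 7]. The closest combination of the two is due to Lin, Kostina and Hassibi [8], who optimize a contraction factor and evaluate residuals at the unrounded iterate. A DSM has a residual only for its rounded estimate, and the quantity that matters is its peak error. To our knowledge the tail bounds below, both upper and lower, are new.

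## 2 DSM Using a Proxy

We follow the notation of [5]. Given integer radices $\beta_i\ge2$ and integer digits $v_i$, start from $(B_0,H_0,T_0)=(1,0,V)$ and set

$$B_{i+1}=\beta_{i+1}B_i,\qquad H_{i+1}=H_i+v_{i+1}/B_{i+1},\qquad T_{i+1}=\beta_{i+1}T_i-v_{i+1}.$$

Then $V=H_i+T_i/B_i$. Bounds on the tails $T_i$ also bound the digits, because

$$|v_{i+1}|\le\beta_{i+1}|T_i|+|T_{i+1}|.\tag{2.1}$$

Fix $\Omega\ge1/2$. The class $\mathrm{RNI}(\Omega)$ consists of the functions $\mathrm{DSF}:\mathbb R\to\mathbb Z$ with $|z-\mathrm{DSF}(z)|\le\Omega$ for all $z$. The method of [5] selects $v_{i+1}=\mathrm{DSF}_{i+1}(\beta_{i+1}T_i^p)$, where $T_i^p$ is a computable proxy for $T_i$. In both cases below,

$$T_i^p=(1+\sigma+\chi_i)T_i,\qquad|\sigma|\le\Sigma<1,\qquad\chi_0=0,\tag{2.2}$$

however the digits are selected.

**Proxy for division.** Here $V=X/Y$ with $X\in[1/2,1)$ and $Y\in[1,2)$, and a table supplies $g=(1+\sigma)/Y$. The partial remainder $R_i=YT_i$ is computed from $R_0=X$ and $R_{i+1}=\beta_{i+1}R_i-v_{i+1}Y$. The proxy is $gR_i$, so $\chi_i=0$.

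**Proxy for square root.** Here $V=\sqrt X\in[1/2,1)$ and $g=(1+\sigma)/V$. The partial remainder $R_i=T_i(V+H_i)/2$ is computed from $R_0=X/2$ and $R_{i+1}=\beta_{i+1}R_i-v_{i+1}(H_{i+1}+H_i)/2$. The proxy is $2gR_0$ for $i=0$ and $gR_i$ afterwards, so

$$\chi_i=-(1+\sigma)\,T_i/(2VB_i)\qquad(i\ge1).\tag{2.3}$$

For division in radix $\beta$, the Proxy Theorem gives bounds satisfying $\tau_{i+1}=A\tau_i+\Omega$, where $A\equiv\beta\Sigma$. They tend to $\Omega/(1-A)$ if $A<1$ and diverge otherwise.

## 3 DSM with Memory

Algorithm 1 has two parameters: a number $\gamma\ge0$ and a real polynomial $N(\zeta)=\sum_{k=0}^m\nu_k\zeta^k$ with $\nu_0=1$. The choice $\gamma=0$, $N=1$ recovers the method of [5]. An implementation maintains $R_i$ in place of $T_i$.

> **Algorithm 1.** DSM with memory, where each $\mathrm{DSF}_i\in\mathrm{RNI}(\Omega)$.
>
> $(B_0,H_0,T_0):=(1,0,V)$; $\ (v_0,e_0):=(-T_0^p,\,T_0^p)$
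>
> **for** $i:=0,1,2,\ldots$ **do**
> - {**Invariant:** $V=H_i+T_i/B_i$}
> - $B_{i+1}:=\beta_{i+1}B_i$
> - $z_{i+1}:=\beta_{i+1}\big((1+\gamma)T_i^p+\gamma v_i\big)-\sum_{k=1}^{\min(m,i+1)}\nu_k\,(B_{i+1}/B_{i+1-k})\,e_{i+1-k}$
> - $v_{i+1}:=\mathrm{DSF}_{i+1}(z_{i+1})$
> - $e_{i+1}:=z_{i+1}-v_{i+1}$
> - $H_{i+1}:=H_i+v_{i+1}/B_{i+1}$
> - $T_{i+1}:=\beta_{i+1}T_i-v_{i+1}$

The values $v_0$ and $e_0$ only initialize the memory. For $i\ge1$ we have $|e_i|\le\Omega$.

Define power series in $\zeta$, with coefficients $u_k$, $h_k$, $f_k$ depending on $\sigma$, by

$$u\equiv\frac1{1+(1+\gamma)\sigma\zeta+\gamma\zeta^2},\qquad h\equiv Nu,\qquad f\equiv(N-1+\gamma\zeta)u.$$

**Theorem 3.1.** *If (2.2) holds in Algorithm 1, then $T_n=P_n+Q_n$ for all $n\ge1$, where*

$$P_n\equiv B_n(h_n+\sigma f_n)V+\sum_{j=1}^n\frac{B_n}{B_j}h_{n-j}e_j,\qquad Q_n\equiv-(1+\gamma)\sum_{j=1}^{n-1}\frac{B_n}{B_j}u_{n-1-j}\chi_jT_j.$$

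*Proof.* Put $E_i=T_i/B_i$ and $\varepsilon_i=e_i/B_i$, and let both vanish for $i<0$. Then $E_{i+1}=E_i-z_{i+1}/B_{i+1}+\varepsilon_{i+1}$. For $i\ge1$ we have $v_i/B_i=E_{i-1}-E_i$, and substituting for $z_{i+1}$ gives

$$E_{i+1}+(1+\gamma)\sigma E_i+\gamma E_{i-1}=\sum_{k=0}^m\nu_k\varepsilon_{i+1-k}-(1+\gamma)\chi_iE_i.$$

For $i=0$ the right side gains the term $\gamma\sigma V$, since $v_0=E_{-1}-E_0-\sigma V$. Also $E_0=\varepsilon_0-\sigma V$. The generating functions therefore satisfy

$$E(\zeta)/u(\zeta)=N(\zeta)\varepsilon(\zeta)-\sigma V(1-\gamma\zeta)-(1+\gamma)\sum_{j\ge1}\chi_jE_j\zeta^{j+1}.$$

Multiply by $u$, insert $\varepsilon_0=(1+\sigma)V$, and compare coefficients of $\zeta^n$. ∎

For a given $\beta$, write $\|p\|\equiv\sum_k|p_k|\beta^k$. Let $\Lambda$, $F$ and $U$ be the suprema of $\|h\|$, $\|f\|$ and $\|u\|$ over $|\sigma|\le\Sigma$.

**Corollary 3.2.** *Suppose that $V\in(0,1)$, $\beta_1\le\beta/2$, and every $\beta_i\le\beta$. Then for all $n\ge1$,*

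$$|P_n|\le t^\circ\equiv\Omega\Lambda+\Sigma F/2.$$

*Proof.* Use $B_n/B_j\le\beta^{n-j}$ and $B_nV\le\beta^n/2\le\Omega\beta^n$ in the definition of $P_n$. ∎

## 4 DSM for Division

In division $Q_n=0$. With radices as in Corollary 3.2, every tail after $T_0$ is thus bounded by $t^\circ$, and it remains to choose $\gamma$ and $N$.

**The feedback rule.** Without memory, the error $e_{i-1}$ reaches $T_{i+1}$ multiplied by $(\beta\sigma)^2$. The sign of this factor is known even though the sign of $\sigma$ is not, so its largest value can be cancelled. Take $\gamma=0$ and $N=1-\Sigma^2\zeta^2$, that is,

$$z_1=\beta_1T_0^p,\qquad z_{i+1}=\beta_{i+1}T_i^p+\beta_{i+1}\beta_i\Sigma^2e_{i-1}\quad(i\ge1).$$

**Theorem 4.1.** *If $A=\beta\Sigma<1$, the feedback rule has $U=1/(1-A)$, $F=A^2/(1-A)$, and*

$$\Lambda=\begin{cases}1+A&\text{if }A\le1/3,\\[2pt]4-\sqrt{8(1-A^2)}&\text{if }1/3\le A<1.\end{cases}$$

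*Proof.* We have $u_k=(-\sigma)^k$ and $f=-\Sigma^2\zeta^2u$, which give $U$ and $F$. Moreover

$$h_0=1,\qquad h_1=-\sigma,\qquad h_k=(-\sigma)^{k-2}(\sigma^2-\Sigma^2)\quad(k\ge2).\tag{4.1}$$

With $a=\beta|\sigma|$ and $w=1-a\in[1-A,1]$,

$$\|h\|=1+a+\frac{A^2-a^2}{1-a}=4-2w-\frac{1-A^2}{w}.$$

This is concave in $w>0$ and largest at $w=\sqrt{(1-A^2)/2}$. That point lies in $[1-A,1]$ exactly when $A\ge1/3$. Otherwise the maximum on the interval is at $w=1-A$. ∎

**Chebyshev rules.** Put $\rho\equiv\Sigma/(1+\sqrt{1-\Sigma^2})$, so that $(1+\rho^2)\Sigma=2\rho$, and put $r\equiv\beta\rho$. For a real polynomial $D$ with $D(0)=1$, take

$$\gamma=\rho^2,\qquad N(\zeta)=(1-\rho^2\zeta^2)D(\rho\zeta).$$

**Theorem 4.2.** *Suppose $\Sigma<2\beta/(1+\beta^2)$, or equivalently $r<1$.*

1. *Every Chebyshev rule has $U\le(1-r)^{-2}$ and $F\le\|N-1+\gamma\zeta\|\,U$.*
2. *If $D=1$, then $\Lambda=(1+r)/(1-r)$.*
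3. *For every $\epsilon>0$ there are a polynomial $D$ and a constant $K_\epsilon$, both independent of $\beta$ and $\Sigma$, such that $\Lambda\le(4/\pi+\epsilon)/(1-r)+K_\epsilon$.*

*Proof.* Write $\sigma=-\Sigma\cos\theta$ and $w=\rho\zeta$. Then $1/u=1-2w\cos\theta+w^2$, so $|u_k|\le(k+1)\rho^k$. The norm is submultiplicative, and part 1 follows. Next,

$$h=D(w)\Big(1+2\sum_{k\ge1}w^k\cos k\theta\Big).$$

This gives part 2, with the supremum attained at $\theta=0$.

For part 3, choose $q\in(0,1)$ and positive integers $J$ and $L$. Set

$$D(w)=(1-y)\sum_{j=0}^{J-1}(qy)^j,\qquad y=w^{2\cdot L!}.$$

For $|y|=1$ we have $|1-qy|^2=(1-q)^2+q|1-y|^2\ge(1+q)^2|1-y|^2/4$. Hence on the unit circle

$$|D|\le\Delta\equiv\frac{2(1+q^J)}{1+q}.$$

Put $\omega=\exp(\mathrm i\theta)$. For $k>\deg D$, the coefficient of $w^k$ in $h$ is $2|D(\omega)|\cos(k\theta+\alpha)$, where $\alpha$ does not depend on $k$. The other coefficients contribute at most a constant depending only on $D$. The Fourier series

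$$|\cos\xi|=\frac2\pi+\frac4\pi\sum_{\ell\ge1}\frac{(-1)^{\ell-1}\cos2\ell\xi}{4\ell^2-1}$$

gives

$$\sum_{k\ge0}r^k|\cos(k\theta+\alpha)|\le\frac{2}{\pi(1-r)}+\frac4\pi\sum_{\ell\ge1}\frac1{(4\ell^2-1)\,|1-r\omega^{2\ell}|}.$$

For $\ell\le L$, the polynomial $1-w^{2\ell}$ divides $D$, and $|1-\omega^{2\ell}|\le2|1-r\omega^{2\ell}|$. After multiplication by $|D(\omega)|$, these terms are therefore bounded independently of $r$ and $\theta$. For $\ell>L$, use $|1-r\omega^{2\ell}|\ge1-r$ and $\sum_{\ell>L}(4\ell^2-1)^{-1}=1/(4L+2)$. Altogether,

$$\|h\|\le\frac{4\Delta}{\pi(1-r)}\Big(1+\frac1{2L+1}\Big)+\text{const}.$$

Now take $q$ near $1$, and then $J$ and $L$ large. ∎

Let $\beta\to\infty$ with $A<2$ and $D$ fixed. Then $r\to A/2$, while $U$ and $F$ remain bounded. Consequently $t^\circ=\Omega\Lambda+O(1/\beta)$. The same holds for the feedback rule when $A<1$.

## 5 Limits of Linear Digit Selection

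In this section we consider division with real operands. The radices are $\beta_1=\beta/2$ and $\beta_i=\beta$ for $i\ge2$, where $\beta$ is large and even. We fix $A>0$ and put $\Sigma=A/\beta$.

**Definition 5.1.** A *linear rule* selects $v_{i+1}=\mathrm{DSF}_{i+1}(z_{i+1})$ with

$$z_{i+1}=b_i+\sum_{j=0}^ic_{ij}T_j^p+\sum_{j=1}^id_{ij}v_j.$$

The real coefficients are arbitrary, except that they do not depend on $X$, $Y$, $\sigma$ or the functions $\mathrm{DSF}_i$. The *worst tail* of the rule is the supremum of $|T_i|$ over $i\ge1$, all operands, all $|\sigma|\le\Sigma$, and all $\mathrm{DSF}_i\in\mathrm{RNI}(\Omega)$. Let $t(\beta,A)$ be the infimum of the worst tails of all linear rules, and set

$$C(A)\equiv\liminf_{\beta\to\infty}t(\beta,A)/\Omega.$$

Algorithm 1 is a linear rule, by induction from $e_j=z_j-v_j$. For lower bounds we take $Y=1$, so that $V$ ranges over $[1/2,1)$.

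Call digits $v_1,\ldots,v_s$ *admissible* for $V$ and $\sigma$ if each $e_j\equiv z_j-v_j$ has magnitude at most $\Omega$. Admissible digits do occur in some run: let $\mathrm{DSF}_j$ send $z_j$ to $v_j$ and round to nearest elsewhere.

The errors $e_j$ cannot be prescribed freely, because the digits are integers. We first show that at high radix they can be prescribed approximately by choosing $V$.

Fix $\sigma$ and $0<\delta\le1/8$. A *cell of depth $s$* is a closed interval $I\subset[1/2,1)$ of length $\delta/B_s$, together with digits $v_1,\ldots,v_s$ that are admissible for every $V\in I$. The interval $[1/2,1/2+\delta]$ is a cell of depth $0$.

**Lemma 5.2.** *Suppose a linear rule has worst tail at most $K$, where $K\ge1$, and $\beta\ge24(K+\Omega)/\delta$. Let $I$ be a cell of depth $s$, let $I'\subset I$ be a closed interval of length at least $|I|/3$, and let $W\subset[-\Omega,\Omega]$ be a closed interval of length $2\delta$. Then $I'$ contains a cell of depth $s+1$ that extends the digits of $I$ and on which $e_{s+1}\in W$.*

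*Proof.* On $I'$ the quantity $z_{s+1}$ is affine in $V$, with some slope $\lambda$. Every $V\in I'$ has an admissible next digit, so

$$|\beta_{s+1}T_s-z_{s+1}|=|T_{s+1}-e_{s+1}|\le K+\Omega.$$

The slope of $\beta_{s+1}T_s$ is $B_{s+1}$. Comparing the endpoints of $I'$ gives

$$\Big|\frac{\lambda}{B_{s+1}}-1\Big|\le\frac{6(K+\Omega)}{\delta\beta_{s+1}}\le\frac12.$$

Thus $z_{s+1}$ covers an interval of length at least $\delta\beta_{s+1}/6\ge3$. That interval contains $v+W$ for some integer $v$. The preimage of $v+W$ has length $2\delta/\lambda\ge\delta/B_{s+1}$, so it contains the required cell, with $v_{s+1}=v$. ∎

The next lemma removes the radix from the problem. Below, $x\equiv\sigma/\Sigma$.

**Lemma 5.3.** *Suppose $C(A)<\infty$. For every $n$ there is an $n\times n$ lower triangular matrix $M(x)=M^0+xM^1$ such that:*

1. *its diagonal entries are identically $1$;*
2. *every entry on the first subdiagonal of $M^1$ equals $A$;*
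3. *for $|x|\le1$, every absolute row sum of $M(x)^{-1}$ is at most $C(A)$.*

*Proof.* Choose a sequence $\beta\to\infty$ and rules whose worst tails $t_\beta$ tend to $\Omega C(A)$. Let $K\ge1$ bound all the $t_\beta$, and fix $s\ge1$.

Hold $v_1,\ldots,v_s$ fixed. For $j\le s$, the tail $T_j$ equals $(B_j/B_s)T_s$ plus a constant. For $j>s$, we have $v_j=\beta T_{j-1}-T_j$. Substituting into the rule yields

$$e_{s+i}=\sum_{j=0}^iM_{ij}(x)\,T_{s+j}+\text{const}\qquad(1\le i\le n).\tag{5.1}$$

Here $M_{ii}=1$, and each $M_{ij}$ is affine in $x$ and independent of the fixed digits. The constant depends on $x$ and $v_1,\ldots,v_s$. Adjoin a row $0$ with $M_{00}=1$, and let $G(x)$ be the inverse of the resulting triangular matrix. Then

$$T_{s+i}=G_{i0}(x)\,T_s+\sum_{j=1}^iG_{ij}(x)\,e_{s+j}+\text{const}.$$

Fix $x\in[-1,1]$, $i$ and $\delta$, and let $\beta$ be large enough for Lemma 5.2. That lemma supplies a cell of depth $s$. Applying it repeatedly, we construct two runs from this cell.

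- In the first run, $V$ lies in the outer third of the cell on which $G_{i0}T_s$ is larger, and each $e_{s+j}$ is within $2\delta$ of $\Omega\operatorname{sgn}G_{ij}$.
- In the second run, $V$ lies in the other outer third, and each $e_{s+j}$ is within $2\delta$ of $-\Omega\operatorname{sgn}G_{ij}$.

When a coefficient is zero, either choice will do. The two values of $T_s$ differ by at least $\delta/3$, and the two values of $T_{s+i}$ differ by at most $2t_\beta$. Hence

$$\frac\delta6|G_{i0}(x)|+(\Omega-2\delta)\sum_{j=1}^i|G_{ij}(x)|\le t_\beta.\tag{5.2}$$

Taking $\delta=1/8$ shows that $G(x)$ is bounded on $[-1,1]$, uniformly in large $\beta$. The same is true of $M=\sum_{k=0}^n(\mathbf I-G)^k$. Pass to a subsequence on which $M^0$ and $M^1$ converge.

To identify the subdiagonal, observe that (5.1) is an algebraic identity, valid for every real $\sigma$. Put $\sigma=-1$, that is, $x=-\beta/A$. All proxies then vanish. So if we vary $V$ with all digits held fixed, $e_{s+i}$ does not change, while $T_{s+j}$ changes at the rate $B_s\beta^j$. Therefore

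$$\sum_{j=0}^i\Big(M^0_{ij}-\frac\beta AM^1_{ij}\Big)\beta^j=0.$$

The entries are bounded, so dividing by $\beta^i$ gives $M^1_{i,i-1}=A+O(1/\beta)$.

Take the limit and delete row and column $0$. By triangularity this deletion commutes with inversion. Properties 1 and 2 now hold, and property 3 follows from (5.2) by letting $\beta\to\infty$ and then $\delta\to0$. ∎

**Theorem 5.4.** *Fix $\Omega\ge1/2$. The constant $C(A)$ of Definition 5.1 has the following properties.*

1. *$C(A)\ge1+A$, with equality if and only if $A\le1/3$.*
2. *For $0<A<2$,*
$$1+\frac4\pi\cdot\frac{A}{2-A}\le C(A)\le1+\frac{2A}{2-A}.$$
3. *$(2-A)\,C(A)\to8/\pi$ as $A\uparrow2$, and $C(A)=\infty$ for $A\ge2$.*

*The same statements hold with $\limsup$ in place of $\liminf$ in the definition of $C$.*

*Proof.* The upper bounds come from Section 4 and hold for the $\limsup$. Theorem 4.1 gives $1+A$ for $A\le1/3$. Theorem 4.2(2) gives the right side of part 2. Theorem 4.2(3) gives $\limsup_{A\uparrow2}(2-A)C(A)\le8/\pi$.

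For the lower bounds, suppose $C(A)<\infty$. Take $M$ from Lemma 5.3 with $n\ge3$, and let $G=M^{-1}=\sum_{k<n}(\mathbf I-M)^k$. This expansion shows that $G_{i,i-k}(x)$ is a polynomial of degree $k$ with leading coefficient $(-A)^k$.

*Part 1.* For $2\le i\le n$ we have $G_{i,i-1}(1)-G_{i,i-1}(-1)=-2A$. The absolute sums of row $i$ at $x=1$ and $x=-1$ therefore average at least $1+A$, and so $C(A)\ge1+A$.

Suppose equality holds. Then $G_{i,i-1}(\pm1)=\mp A$, and $G_{ij}(\pm1)=0$ for $j<i-1$. In other words $G(\pm1)=\mathbf I\mp AS$, where $S$ has ones on the first subdiagonal and zeros elsewhere. Since $M$ is affine in $x$, these two values determine it:

$$M(x)=\frac{1+x}2(\mathbf I-AS)^{-1}+\frac{1-x}2(\mathbf I+AS)^{-1}=(\mathbf I+xAS)(\mathbf I-A^2S^2)^{-1}.$$

With $a=A|x|<A$, the last row of its inverse has absolute sum

$$1+a+(A^2-a^2)\sum_{k=0}^{n-3}a^k.$$

This is at most $1+A$, so $(A+a)\sum_{k=0}^{n-3}a^k\le1$. Letting $a\to A$ and then $n\to\infty$ gives $2A\sum_{k\ge0}A^k\le1$. Hence $A\le1/3$.

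*Parts 2 and 3.* We use the classical sign test of $L^1$ approximation. For $k\ge1$,

$$G_{n,n-k}(\cos\theta)=2(-A/2)^k\cos k\theta+(\text{a combination of }\cos j\theta,\ 0\le j<k).$$

On $[0,\pi]$ the function $\operatorname{sgn}\cos k\theta$ is orthogonal to each of these $\cos j\theta$. Integrating against it gives

$$\frac1\pi\int_0^\pi|G_{n,n-k}(\cos\theta)|\,d\theta\ge\frac4\pi\Big(\frac A2\Big)^k.$$

Averaging the absolute sum of row $n$ over $\theta$, we obtain

$$C(A)\ge1+\frac4\pi\sum_{k=1}^{n-1}\Big(\frac A2\Big)^k.$$

Let $n\to\infty$. For $A\ge2$ this contradicts $C(A)<\infty$. For $A<2$ it gives the left side of part 2, and with it the matching lower limit in part 3. ∎

The estimates in Lemma 5.3 do not depend on $s$. For rules whose worst tails are bounded independently of $\beta$, the lower bounds therefore persist when any initial segment of the tails is ignored.

## 6 DSM for Square Root

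For square root, $Q_n$ no longer vanishes. Its size is governed by

$$\kappa\equiv\sup_{j\ge1}\beta_{j+1}/B_j.$$

**Theorem 6.1.** *Apply Algorithm 1 to square root, with radices as in Corollary 3.2. If $t$ satisfies*

$$t^\circ+(1+\gamma)(1+\Sigma)\,U\kappa\,t^2\le t,$$

*then $|T_n|\le t$ for all $n\ge1$.*

*Proof.* Assume $|T_j|\le t$ for $1\le j<n$. By (2.3) and $V\ge1/2$, we have $|\chi_jT_j|\le(1+\Sigma)t^2/B_j$. Also

$$\frac{B_n}{B_j^2}=\frac{B_n}{B_{j+1}}\cdot\frac{\beta_{j+1}}{B_j}\le\beta^{n-1-j}\kappa.$$

Hence $|Q_n|\le(1+\gamma)(1+\Sigma)U\kappa t^2$. Adding $|P_n|\le t^\circ$ completes the induction. ∎

Fix $A$, one of the rules of Section 4 valid for that $A$, and $\epsilon>0$. Take $\beta_1=\beta/2$, $\beta_2=\lfloor\eta\beta\rfloor$ with $0<\eta<1$, and $\beta_i=\beta$ thereafter. Then $\kappa\le2\eta$ for large $\beta$. If $\eta$ is small enough, Theorem 6.1 applies with $t=t^\circ+\epsilon$ for all large $\beta$. So each of these division bounds holds for square root to within $\epsilon$, at the cost of a bounded number of bits in the second digit.

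## 7 Application

We use the parameters of the example in [5], namely $\Sigma=2^{-9}$ and $\Omega=5/8$. For power-of-two radices, on-the-fly accumulation works with two registers if $|v_i|<\beta_i$ for $i\ge2$, and with four if $|v_i|<2\beta_i-1$ [5, Section 4]. All tail bounds below are rounded upward, and the digit bounds come from (2.1).

**Table 1.** Division with $\beta_1=\beta/2$: bounds on $|T_i|$ for $i\ge1$ and on $|v_i|$ for $i\ge2$.

| $\beta$ | $A$ | Tail, no memory | Digit, no memory | Rule | Tail | Digit |
|---|---|---|---|---|---|---|
| 128 | 1/4 | 0.8334 | 107 | feedback | 0.7814 | 100 |
| 256 | 1/2 | 1.2500 | 321 | feedback | 0.9696 | 249 |
| 512 | 1 | no bound | no bound | Chebyshev, $D=1$ | 1.8760 | 962 |

**Division.** Table 1 shows that memory permits radix $256$ with two registers and radix $512$ with four. At radix $256$ the rule is simply

$$z_{i+1}=256\,T_i^p+e_{i-1}/4\qquad(i\ge2),$$

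and the added term is available a full iteration before it is needed. Seven iterations give $B_7=2^{55}$, whereas radix $128$ needs eight iterations to reach this precision.

The method without memory really does fail at radix $256$. For $\sigma=-2^{-9}$ and $V=1039329/2^{20}$, the digits $126,222,263$ are admissible for it.

The stored errors need not be exact. Rounding them to four fraction bits changes each $z_{i+1}$ by at most $1/128$. This is an extra input to the recurrence in the proof of Theorem 3.1, and it adds at most $U/128=1/64$ to the tail bound. The digits then satisfy $|v_i|\le253$.

**Square root.** Use the feedback rule with radices $2^7,2^6,2^7,2^8,2^8,\ldots$, and put $A_n=\beta_n\Sigma$. First, $|T_1|\le\Omega+V/4$. By convexity in $V$, this gives $T_1^2/(2V)\le9/16$ on $[1/2,1]$.

For $n=2,3,4$, equation (4.1) and $V\le2\Omega$ give

$$|P_n|\le\Omega\big(1+A_n|x|+W_n(1-x^2)\big)+2^{-14},\qquad(W_2,W_3,W_4)=\Big(\frac1{16},\frac3{64},\frac{19}{128}\Big).$$

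Each $W_n\le A_n/2$, and $1-x^2\le2(1-|x|)$, so $|P_n|\le\Omega(1+A_n)+2^{-14}$. For $n\ge5$ we use Corollary 3.2 with $\beta=256$. Finally, $Q_1=0$ and

$$|Q_{n+1}|\le A_{n+1}|Q_n|+(1+\Sigma)\frac{\beta_{n+1}}{B_n}\cdot\frac{T_n^2}{2V}.$$

These inequalities yield Table 2, whose last row follows by induction.

**Table 2.** Bounds for square root with the feedback rule.

| $n$ | $\beta_n$ | $\lvert P_n\rvert$ | $\lvert Q_n\rvert$ | $\lvert T_n\rvert$ | $\lvert v_n\rvert$ |
|---|---|---|---|---|---|
| 1 | 128 | 0.8750 | 0 | 0.8750 | 128 |
| 2 | 64 | 0.7032 | 0.2818 | 0.9850 | 56 |
| 3 | 128 | 0.7814 | 0.0857 | 0.8671 | 126 |
| 4 | 256 | 0.9376 | 0.0431 | 0.9807 | 222 |
| $\ge5$ | 256 | 0.9696 | 0.0216 | 0.9912 | 254 |

Two registers suffice throughout. Four iterations give $B_4=2^{28}$, compared with $2^{26}$ for the two-register design in [5], and every later iteration contributes eight bits.

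## 8 Conclusion

The bound $\Omega/(1-A)$ and the restriction $A<1$ can both be improved by remembering past steps. For linear rules in the high-radix limit, the boundary is $A=2$. For $A\le1/3$, a single fed-back error is as good as unlimited memory.

We have not determined $C(A)$ exactly for $1/3<A<2$. Our bounds there differ by a factor of at most $\pi/2$, and by less than four percent at $A=1/2$. The lower bounds concern division with real operands, and they do not cover nonlinear rules. Such a rule could recover $\sigma$ from $T_1^p=\beta_1T_0^p-(1+\sigma)v_1$, at the price of further full arithmetic operations. We have not evaluated circuit area or delay. Unlike those of [5], our proofs have not been mechanically checked.
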